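# Almost Linear Dependence on 1/ε in Combinatorial Mixture Packaging of Any Number of Types of Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture package must reach a target weight and contain a necessity minimum of each type of items. For two types, Karuno and Nakahama approximate the least total weight within a factor $1+\varepsilon$ in time linear in $1/\varepsilon$. For three or more types, their linear search turns into a (max,+)-convolution. This paper asks whether the linear dependence is special to two types, and shows that it essentially is not. For every fixed $\eta>0$, the factor $1+\varepsilon$ is attained in $n^{O(1/\eta)}(1/\varepsilon)^{1+\eta}$ time for $n$ items of any number of types, even when the types are nested and the items have arbitrary nonnegative costs. The main tool is an exact $n^{O(1/\eta)}T^{1+\eta}$ time algorithm for the knapsack problem with integer capacity $T$ and with lower and upper bounds on a laminar family of item sets. For the total weight objective, with a fixed number of disjoint types and items lighter than the target, the time is reduced to $O((n/\varepsilon)\log(1/\varepsilon))$.

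**Keywords:** Combinatorial food packaging, Approximation schemes, Laminar constraints, Dynamic programming, Loomis–Whitney inequality.

## 1. Introduction

The subject of this paper is the following covering problem on a set $N=\{1,\dots,n\}$ of items.

**Problem Q**

$$\text{minimize}\quad c(X)\qquad\text{subject to}\quad w(X\cap S)\ge b_S\ \ (S\in\mathcal F),\quad X\subseteq N. \tag{1}$$

Here $w(X)=\sum_{k\in X}w_k$, other set sums are written likewise, and an instance consists of

- $w_k$: a positive integer weight of item $k$;
- $c_k$: a nonnegative integer cost of item $k$;
- $\mathcal F$: a *laminar* family of types containing $N$, that is, any two members are disjoint or nested;
- $b_S$: a nonnegative integer necessity minimum of type $S$, where $t=b_N\ge1$ is the target weight.

The optimal cost is denoted by $f^*$. We call an instance *plain with $m$ types* if $c=w$ and $\mathcal F$ consists of $N$ and a partition $N_1,\dots,N_m$ of $N$. Plain instances describe one operation of a multi-head weigher, which empties some of its hoppers into a package. Nested types describe requirements such as a minimum of nuts, and within it a minimum of almonds.

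Plain instances are solvable in pseudo-polynomial time $^{(2)}$. For $m=2$, Karuno and Nakahama $^{(1)}$ obtain the performance factor $1+\varepsilon$ in $O(n^3/\varepsilon)$ time, and they suggest studying more types. They compute one list of partial solutions per type, of length proportional to $1/\varepsilon$, and combine the two lists by a linear search. With three lists, the direct approach first merges two of them. No package may be underweight, so this merge has to keep exact weights, and it is a (max,+)-convolution. An approximation scheme follows, but its time is quadratic in $1/\varepsilon$. We therefore ask: *is a running time linear in $1/\varepsilon$ a privilege of two types?*

To our knowledge, merging by convolution gives the best bound previously available for three or more types. Alman and Vassilevska Williams $^{(3)}$ recently made this convolution truly subquadratic for polynomially bounded integers, with an exponent still close to two. For the ordinary subset sum problem, $O(n/\varepsilon)$ time is known $^{(4)}$. Linear dependence on the capacity is known for knapsack problems on trees with precedence constraints $^{(5)}$, and with constraints given by tree automata with boundedly many transitions $^{(6)}$. Those constraints do not involve the weight chosen in a subtree, as ours do. Patel, Khan and Louis $^{(7)}$ treat two-sided weight bounds on disjoint categories, by schemes that may violate the bounds slightly.

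We show that the exponent of $1/\varepsilon$ can be brought arbitrarily close to one for all instances of problem Q (Theorem 2). This rests on an exact algorithm for the laminar knapsack problem whose exponent of the capacity is arbitrarily close to one (Theorem 1). The degree in $n$ grows as these exponents approach one, so the gain occurs when $1/\varepsilon$, or the capacity, is at least a sufficiently large power of $n$. For plain instances with fixed $m$ and items lighter than $t$, a second algorithm runs in $O((n/\varepsilon)\log(1/\varepsilon))$ time (Theorem 3). All the algorithms are deterministic and satisfy every constraint exactly.

## 2. Preliminaries

### 2.1. Assumptions and Notation

We assume that $n\ge2$, that $0<\varepsilon\le1/2$, and that $w(S)\ge b_S$ for all $S\in\mathcal F$, so that problem Q is feasible. Logarithms are binary, and arithmetic operations on the data take unit time. A laminar family has at most $2n-1$ nonempty members.

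Our exact algorithm solves the following problem.

**Problem L**

$$\text{maximize}\quad p(X)\qquad\text{subject to}\quad \ell_S\le s(X\cap S)\le u_S\ \ (S\in\mathcal F),\quad X\subseteq N. \tag{2}$$

The *sizes* $s_k$ and the bounds $\ell_S,u_S$ are nonnegative integers, and the *profits* $p_k$ are arbitrary integers. The family $\mathcal F$ is laminar and contains $N$. The *capacity* is an integer $T\ge2$ with $u_N\le T$.

### 2.2. Rounding Costs of Items

The rounding below is standard, and is also the basis of the two-type algorithm $^{(1)}$. The additional point is that necessity minima can be replaced by lower bounds on rounded costs.

**Lemma 1.** *A feasible solution of problem Q with cost at most $(1+\varepsilon)f^*$ can be found by solving $O(n^2\log(n/\varepsilon))$ instances of problem L, each with at most $n$ items and $T=\lceil n^2/\varepsilon\rceil$. The additional time is polynomial in $n$ and $\log(1/\varepsilon)$.*

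**Proof.** Let $X^*$ be optimal. Try each item cost $\gamma$ as the largest cost in $X^*$, and return the cheapest solution found. For a given $\gamma$, delete the items of larger cost, and skip $\gamma$ if the rest is infeasible. If types coincide after the deletion, keep the largest of their minima. If $\gamma=0$, the remaining items are an optimal solution. Otherwise put
$$\delta=\varepsilon\gamma/n,\qquad s_k=\lfloor c_k/\delta\rfloor ,$$
so that the total size is at most $T$. For the correct $\gamma$, a feasible set $X'$ of minimum size satisfies
$$c(X')\le\delta s(X')+\delta n\le\delta s(X^*)+\varepsilon\gamma\le(1+\varepsilon)f^*.$$

It remains to find $X'$. Call $Y\subseteq S$ *complete in $S$* if it meets the minima of all types contained in $S$, including $S$ itself. We compute a complete set $Y_S$ of minimum size $\lambda_S$ for every type $S$, smaller types first. For an integer $u$, consider the instance of problem L on $S$ with profits $w$ and constraints
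$$s(Y)\le u,\qquad s(Y\cap Z)\ge\lambda_Z\quad(Z\in\mathcal F,\ Z\subsetneq S). \tag{3}$$
We claim that it has a solution of weight at least $b_S$ if and only if $\lambda_S\le u$.

If $\lambda_S\le u$, then $Y_S$ is such a solution, because $Y_S\cap Z$ is complete in $Z$.

Conversely, let $Y$ be such a solution. Take the inclusion-wise maximal types $Z\subsetneq S$ with $w(Y\cap Z)<b_Z$. They are pairwise disjoint. In each of them, replace $Y\cap Z$ by $Y_Z$. By Eq. (3) the size does not increase, while the weight in $Z$ increases. All types contained in a replaced type are now satisfied. Every other type contained in $S$ was already satisfied, and it contains or avoids each replaced type, so it loses no weight. The result is complete in $S$ and has size at most $u$.

A binary search on $u$ thus yields $\lambda_S$ and $Y_S$, and the set for the largest type is $X'$. There are at most $n$ values of $\gamma$, $O(n)$ types, and $O(\log T)$ steps per search. $\square$

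### 2.3. Joining Tables

The next lemma is an algorithmic form of the Loomis–Whitney inequality $^{(8)}$, due to Ngo, Porat, Ré and Rudra $^{(9)}$. We include a short proof.

**Lemma 2.** *Let $r\ge1$ and $M\ge2$. For $j=0,\dots,r$, let $R_j$ be a set of at most $M$ tuples with coordinates indexed by $\{0,\dots,r\}\setminus\{j\}$. Consider the tuples $(z_0,\dots,z_r)$ that fall in $R_j$ when $z_j$ is deleted, for every $j$. They can be listed with $O(r^{O(1)}M^{1+1/r}\log M)$ operations on coordinates.*

**Proof.** Put $h=M^{1/r}$. A *line in direction $j$* is a maximal set of tuples $(z_1,\dots,z_r)$ that agree outside coordinate $j$.

Suppose that every line meeting a nonempty set $P$ meets it in more than $h$ points. Then $|P|>h^r$, by induction on $r$: the first coordinate takes more than $h$ values, and each resulting slice has the same property in $r-1$ coordinates. Hence every nonempty subset of $R_0$ meets some line in at least one and at most $h$ points.

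Repeatedly remove the remaining points of such a line from $R_0$, and put them into $P_j$, where $j$ is the direction of the line. This is done by sorting and keeping a counter for each line. It partitions $R_0$ into $P_1,\dots,P_r$, and each line in direction $j$ contains at most $h$ points of $P_j$.

For a desired tuple, $(z_1,\dots,z_r)$ lies in some $P_j$. The corresponding member of $R_j$ determines both $z_0$ and the line in direction $j$ through this point. It therefore suffices to combine each member of each $R_j$, $j\ge1$, with at most $h$ points of $P_j$, and to test these $rMh$ candidates by binary search. $\square$

## 3. Performance for Any Number of Types

The usual dynamic program for problem L merges the tables of two disjoint types in $T^2$ time. We instead keep tables for $r$ types at once. If the optimal solution is also optimal on every $r$ out of $r+1$ types, then Lemma 2 finds it on all $r+1$ types in about $T^{1+1/r}$ time. Optimality of the parts of a canonical solution has been used for unbounded knapsack problems by Deng, Mao and Zhong $^{(10)}$. Here it can fail, since an exchange between two types may break the bound of a type containing only one of them. We restore it by confining each size to a short interval, and by splitting types in a suitable order.

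### 3.1. Algorithm

Fix an integer $r$ with $1\le r\le n$. We prepare an instance of problem L as follows.

First, replace $p_k$ by $2^np_k+2^{k-1}$. Distinct sets now have distinct profits, and an optimal set is also optimal for the original profits.

Second, extend $\mathcal F$ to a laminar family of $2n-1$ *nodes* forming a binary tree, whose root is $N$ and whose leaves are the singletons. New nodes receive the interval $[\ell_S,u_S]=[0,T]$. Intersect the interval of every node $S$ with $[0,\min\{T,s(S)\}]$, and report infeasibility if an interval becomes empty.

Third, define the *slack* of an integer $y\in[\ell_S,u_S]$ by
$$d_S(y)=\min\{y-\ell_S,\ u_S-y\}.$$
Classify these integers by their nearer endpoint, with ties going to $\ell_S$, and by the value of $\lfloor\log_{1+1/r}d_S(y)\rfloor$, with slack zero as a separate value. The classes are the *cells* of $S$. Each node has at most $q=O(r\log T)$ cells, and
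$$|y-y'|\le d_S(y)/r\qquad\text{whenever }y,y'\text{ lie in the same cell of }S. \tag{4}$$

A *state* $\sigma$ consists of a nonempty family $K$ of at most $r+1$ pairwise disjoint nodes, together with one cell $I_S$ for each $S\in K$. Let $V(K)$ be the union of the members of $K$. A set $Y\subseteq V(K)$ *conforms* to $\sigma$ if

- $s(Y)\le T$, and $s(Y\cap S)\in I_S$ for every $S\in K$;
- $Y$ satisfies the bounds of every node contained in a member of $K$.

For each state we compute a table $D(\sigma)$ of conforming sets, with at most one set of each size. We write $\sigma-S$ for the state obtained by dropping the member $S$ and its cell.

**Algorithm 1**

**Step 1.** Process the states in increasing order of $\mu(K)=\sum_{S\in K}(2|S|-1)$. For each state $\sigma$, collect candidates by the first rule that applies.

- **(a)** If all members of $K$ are leaves, take all subsets of $V(K)$.
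- **(b)** If $|K|\le r$, take all entries of all tables $D(\sigma')$, where $\sigma'$ arises by replacing one non-leaf member of $K$ by its two children. The children receive arbitrary cells, and the other members keep theirs.
- **(c)** If $|K|=r+1$, take all $Y\subseteq V(K)$ such that $Y\setminus S\in D(\sigma-S)$ for every $S\in K$.

Discard the candidates that do not conform to $\sigma$, and store the most profitable remaining candidate of each size in $D(\sigma)$.

**Step 2.** Return the most profitable entry in the tables with $K=\{N\}$. If there is none, report infeasibility.

Rules (b) and (c) refer only to states with smaller $\mu$, so the algorithm is well defined.

### 3.2. Analysis

Suppose that the instance is feasible, and let $X^*$ be its unique optimal solution. Write $d(S)=d_S(s(X^*\cap S))$. For a leaf $S=\{k\}$, the size $s(X^*\cap S)$ is $0$ or $s_k$, and $[\ell_S,u_S]\subseteq[0,s_k]$. Thus $d(S)=0$ for every leaf.

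Call a family $K$ of pairwise disjoint nodes *safe* if
$$\min\{d(S),d(S')\}\le d(Z) \tag{5}$$
for all $S,S'\in K$ and every node $Z$ that contains $S$ and is disjoint from $S'$. The family $\{N\}$ is safe, and so is every subfamily of a safe family. When $1\le|K|\le r+1$, let $\sigma_K$ be the state in which each $S\in K$ receives the cell containing $s(X^*\cap S)$. Safety is used only in the analysis, and the algorithm need not recognize it.

**Lemma 3.** *Let $K$ be safe, with $1\le|K|\le r+1$. Then $X^*\cap V(K)$ is the most profitable set of its size that conforms to $\sigma_K$.*

**Proof.** The set $X^*\cap V(K)$ clearly conforms. Let $Y$ be a conforming set of the same size. It suffices to show that $X'=(X^*\setminus V(K))\cup Y$ is feasible.

For $S\in K$, put $e_S=s(Y\cap S)-s(X^*\cap S)$. Equality of the sizes and Eq. (4) give
$$\sum_{S\in K}e_S=0,\qquad |e_S|\le d(S)/r .$$
A node contained in a member of $K$ is satisfied by $X'$, because $Y$ conforms. For any other node $Z$, laminarity divides $K$ into the members contained in $Z$, forming $K_{\rm in}$, and those disjoint from $Z$, forming $K_{\rm out}$. We have
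$$s(X'\cap Z)-s(X^*\cap Z)=\sum_{S\in K_{\rm in}}e_S=-\sum_{S\in K_{\rm out}}e_S. \tag{6}$$
If either class is empty, this change is zero. Otherwise each class has at most $r$ members. By Eq. (5), the two classes cannot both contain a member with slack greater than $d(Z)$. Summing over a class with no such member shows that the change has absolute value at most $d(Z)$. Hence $X'$ satisfies the bounds of $Z$. $\square$

**Lemma 4.** *Let $K$ be a safe family with a non-leaf member. Then some non-leaf member can be replaced by its two children so that the family remains safe.*

**Proof.** Choose $U\in K$ with the largest value $d(U)$. Since leaves have slack zero, we may choose a non-leaf. Replace $U$ by its children, and consider $S,S',Z$ as in Eq. (5) for the new family. The inequality is trivial if $Z=S$, and it is inherited from $K$ if neither $S$ nor $S'$ is a child of $U$. Two cases remain.

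If $S$ is a child of $U$ and $Z\ne S$, then $Z\supseteq U$. Hence $S'$ is a member of $K$ other than $U$, and the safety of $K$ gives
$$d(Z)\ge\min\{d(U),d(S')\}=d(S').$$

If $S'$ is a child of $U$ and $S$ is not, then $Z$ does not contain $U$, since it avoids $S'$. Nor is it contained in $U$, since it contains $S$. Thus $Z$ is disjoint from $U$, and
$$d(Z)\ge\min\{d(S),d(U)\}=d(S).$$

In both cases Eq. (5) holds. $\square$

**Theorem 1.** *For every integer $r\ge1$, problem L can be solved exactly in*
$$(n\log T)^{O(r)}\,T^{1+1/r}$$
*time. In particular, for every fixed $\eta>0$, it can be solved in $n^{O(1/\eta)}T^{1+\eta}$ time.*

**Proof.** If $r>n$, enumerate all subsets. Otherwise run Algorithm 1. Every set that it can return is feasible. Suppose that the instance is feasible. We prove by induction on $\mu(K)$ that
$$X^*\cap V(K)\in D(\sigma_K)\qquad\text{for every safe }K\text{ with }1\le|K|\le r+1. \tag{7}$$
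By Lemma 3, it suffices to show that $X^*\cap V(K)$ is a candidate.

- Under rule (a), this is immediate.
- Under rule (b), Lemma 4 provides a safe family $K'$ with $V(K')=V(K)$ and $|K'|\le r+1$. The table $D(\sigma_{K'})$ is among those read, and it contains $X^*\cap V(K)$ by induction.
- Under rule (c), each family $K\setminus\{S\}$ is nonempty and safe. By induction, $(X^*\cap V(K))\setminus S$ belongs to $D(\sigma_K-S)$ for every $S\in K$.

This proves Eq. (7). Taking $K=\{N\}$ shows that the algorithm returns $X^*$.

There are at most $(2nq)^{r+1}=(n\log T)^{O(r)}$ states, and each table has at most $T+1$ entries. Rule (a) produces at most $2^{r+1}$ candidates, and rule (b) at most $rq^2(T+1)$. For rule (c), regard $Y$ as the tuple $(Y\cap S)_{S\in K}$ and apply Lemma 2 with $M=T+1$. Comparing two sets and testing conformity take time polynomial in $n$. This gives the first bound. The second follows with $r=\lceil2/\eta\rceil$. $\square$

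**Theorem 2.** *For every instance of problem Q and every integer $r\ge1$, a feasible solution of cost at most $(1+\varepsilon)f^*$ can be found in*
$$\bigl(n\log(n/\varepsilon)\bigr)^{O(r)}\,(1/\varepsilon)^{1+1/r}$$
*time. In particular, $n^{O(1/\eta)}(1/\varepsilon)^{1+\eta}$ time suffices for every fixed $\eta>0$, and $(1/\varepsilon)^{1+o(1)}$ time suffices if $n=(1/\varepsilon)^{o(1)}$ as $\varepsilon\to0$.*

**Proof.** The first bound combines Lemma 1 with Theorem 1, and the second follows with $r=\lceil2/\eta\rceil$. For the third, put $\Lambda=\log(n\log(n/\varepsilon))$ and $r=\lceil\sqrt{\log(1/\varepsilon)/\Lambda}\,\rceil$. The time becomes
$$(1/\varepsilon)\cdot2^{O(\Lambda+\sqrt{\Lambda\log(1/\varepsilon)})},$$
and $\Lambda=o(\log(1/\varepsilon))$ under the stated condition. $\square$

## 4. Performance for a Fixed Number of Types

We now consider plain instances with $m\ge2$ types, and write $b_i$ for the minimum of $N_i$ and $n_i=|N_i|$. As in the two-type model $^{(1)}$, we assume that
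$$b_1+\dots+b_m\le t,\qquad w_k<t\quad(k\in N). \tag{8}$$
Take a minimal sufficient subset of each type, and if necessary add items until the target is reached. This shows that $t\le f^*\le(m+1)t$.

### 4.1. Algorithm

Put $\Delta=\varepsilon t/(2m)$ and $C=(m+2)t$. A *list* is a sorted set of weights in $[0,C]$, each with a pointer to an item set realizing it. To *thin* a list, keep only its smallest and largest elements in each bucket $[j\Delta,(j+1)\Delta)$. A thinned list has $O(m^2/\varepsilon)$ elements. Thinning is due to Kellerer et al. $^{(4)}$, and the invariant in Lemma 5 below follows Bringmann and Nakos $^{(11)}$.

For a list $B$, let $E_i(B)$ be the result of starting from $A=B$ and performing the following update for each $k\in N_i$ in turn: replace $A$ by $(A\cup(A+w_k))\cap[0,C]$, and thin it.

**Algorithm 2**

**Step 1.** Set $A_\emptyset=\{0\}$.

**Step 2.** Process the nonempty sets $J\subseteq\{1,\dots,m\}$ in increasing order of cardinality. For each $i\in J$, do the following.

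- Define the *excess* of $z\in A_{J\setminus\{i\}}$ as $e=z-\sum_{j\in J\setminus\{i\}}b_j$.
- Divide $A_{J\setminus\{i\}}$ into *blocks*. Each element with $e<4m\Delta$ is a block by itself. The others are grouped by the value of $\lfloor\log_{1+1/(2m)}(e/(4m\Delta))\rfloor$.
- For each block $B$, accept the elements $y\in E_i(B)$ with $y\ge\max B+b_i$.

Let $A_J$ be the thinned list of all elements accepted for $J$.

**Step 3.** Return the item set of the smallest element of $A_{\{1,\dots,m\}}$ that is at least $t$.

### 4.2. Analysis

**Lemma 5.** *Let $z\in B$, and let $v$ be the weight of a subset of $N_i$, with $z+v+\Delta\le C$. Then $E_i(B)$ has an element in $[z+v,\ z+v+\Delta]$.*

**Proof.** Let $a$ be $z$ plus the weight of the items of this subset processed so far. We maintain list elements $a^-\le a\le a^+$ with $a^+-a^-\le\Delta$. Initially both are $z$. Forming $A\cup(A+w_k)$ preserves this property, and so does truncation, since $a+\Delta\le C$.

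Before thinning, choose $a^-$ and $a^+$ as close to $a$ as possible. If they lie in the same bucket, the two extreme elements of that bucket can replace them. Otherwise $a^-$ is the largest element of its bucket and $a^+$ is the smallest of its bucket, so both survive. At the end, $a^+$ is the required element. $\square$

**Theorem 3.** *For a plain instance with $m$ types satisfying Eq. (8), Algorithm 2 returns a feasible solution of total weight at most $(1+\varepsilon)f^*$ in*
$$O\bigl(2^mm^3\,(n/\varepsilon)\log(m/\varepsilon)\bigr)$$
*time.*

**Proof.** An accepted element $y$ is an element of $B$ plus the weight of some items of type $i$, and that weight is at least $y-\max B\ge b_i$. By induction, every element of $A_J$ is realized by items of the types in $J$ and meets all their minima. In particular, all excesses are nonnegative.

Let $v_i$ be the weight of type $i$ in an optimal solution, and put $d_i=v_i-b_i$. Number the types so that $0\le d_1\le\dots\le d_m$, and put $V_i=v_1+\dots+v_i$. We claim that $A_{\{1,\dots,i\}}$ has an element in $[V_i,\ V_i+2i\Delta]$. This holds for $i=0$.

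Let $z$ be such an element for $i-1$, and let $B$ be its block. By the numbering, its excess satisfies
$$e\le d_1+\dots+d_{i-1}+2(i-1)\Delta\le m(d_i+2\Delta).$$
If $e<4m\Delta$, then $\max B=z$. Otherwise the definition of the blocks gives
$$\max B-z\le\frac{e}{2m}\le\frac em-2\Delta\le d_i .$$
In both cases $\max B+b_i\le z+v_i$. Since $z+v_i+\Delta\le f^*+2m\Delta\le C$, Lemma 5 gives an element of $E_i(B)$ in $[z+v_i,\ z+v_i+\Delta]$. This element is accepted. After thinning, the largest element of its bucket survives, and exceeds it by less than $\Delta$. The claim follows.

For $i=m$, we obtain an element in $[f^*,\ f^*+\varepsilon t]$. As $t\le f^*$, this proves feasibility and the performance factor.

For each pair $(J,i)$, there are $O(m)$ elements of excess below $4m\Delta$, and $O(m\log(m/\varepsilon))$ further blocks. Each list $E_i(B)$ takes $O(n_im^2/\varepsilon)$ time, and accepted elements are thinned in constant time each by an array of buckets. Summing over $i$ and $J$ gives the stated bound. $\square$

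## 5. Concluding Remarks

We asked whether the linear dependence on $1/\varepsilon$ in mixture packaging depends on having two types of items. For a fixed number of disjoint types and the total weight objective, it survives up to one logarithmic factor under Eq. (8). For arbitrarily many disjoint or nested types with arbitrary nonnegative costs, it survives up to a factor $(1/\varepsilon)^{\eta}$, at the price of a polynomial in $n$ of degree $O(1/\eta)$. No faster algorithm for general (max,+)-convolution is implied, because the gain relies on the tables being generated by comparatively few items.

It remains open whether problem L can be solved in $n^{O(1)}T^{1+o(1)}$ time with one fixed degree in $n$, even for disjoint types. We have proved no lower bound, although an exponent of $1/\varepsilon$ below one would, with $\varepsilon=1/(2t)$, solve the subset sum problem in $n^{O(1)}t^{1-\Omega(1)}$ time. It would also be worthwhile to test Algorithm 2 on weighers with three or four types of food.

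## References

(1) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, (2016), pp. 1057–1073.

(3) Alman, J. and Vassilevska Williams, V., Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, (2026).

(4) Kellerer, H., Mansini, R., Pferschy, U., and Speranza, M.G., An efficient fully polynomial approximation scheme for the subset-sum problem, *Journal of Computer and System Sciences*, Vol. 66, (2003), pp. 349–370.

(5) Johnson, D.S. and Niemi, K.A., On knapsacks, partitions, and a new dynamic programming technique for trees, *Mathematics of Operations Research*, Vol. 8, (1983), pp. 1–14.

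(6) Kumabe, S., Maehara, T., and Sin'ya, R., Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942, (2018).

(7) Patel, D., Khan, A., and Louis, A., Group fairness for knapsack problems, arXiv:2006.07832, (2020).

(8) Loomis, L.H. and Whitney, H., An inequality related to the isoperimetric inequality, *Bulletin of the American Mathematical Society*, Vol. 55, (1949), pp. 961–962.

(9) Ngo, H.Q., Porat, E., Ré, C., and Rudra, A., Worst-case optimal join algorithms, *Journal of the ACM*, Vol. 65, No. 3, (2018), Article 16.

(10) Deng, M., Mao, X., and Zhong, Z., On problems related to unbounded SubsetSum: A unified combinatorial approach, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, (2023).

(11) Bringmann, K. and Nakos, V., A fine-grained perspective on approximating subset sum and partition, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, (2021), arXiv:1912.12529.
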